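# Combinatorial Multi-Armed Bandit with General Reward Functions and Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial semi-bandits whose expected reward depends on the whole distribution of the outcomes. The nonparametric theory of these problems assumes independent arms, and we determine the cost of dependence. Say that the outcome distribution has *rank* $q$ if it is a linear combination of $q$ product distributions. This holds, for example, when the arms are independent given a hidden state with $q$ values. For $m$ arms, super arms of size at most $K$ and any bounded monotone reward function, we obtain $\tilde O(K^{3/2}\sqrt{(mK)^qT})$ distribution-independent regret and $O(\log T)$ distribution-dependent regret. We need no finite support, smoothness or identifiability. A lower bound for the $K$-MAX problem shows that, for fixed $K$, the minimax regret is $\tilde\Theta(\sqrt{m^{\min\{q,K\}}T})$. For hidden-state models, the exponent of $m$ under the square root lies between $\Omega(q^{2/3})$ and $q$. Earlier methods give $\Omega(\sqrt q)$ and, for finite supports only, $2q-1$.

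## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly chooses one of $m$ arms with unknown reward distributions. Her regret is the reward she loses relative to the best arm, and its minimax order after $T$ rounds is $\sqrt{mT}$ [2]. In combinatorial MAB (CMAB) she chooses a *super arm*, which is a set of at most $K$ arms, and sees the outcome of each chosen arm. There may be about $m^K$ super arms, so what she learns from one must be transferred to the others.

If the expected reward is a function of the arms' means, this transfer works however the arms are correlated [7, 16]. Chen, Hu, Li, Li, Liu and Lu [6] went beyond means. Their algorithm SDCB has regret $O(\sqrt{mKT\log T})$ for every bounded monotone reward function and arbitrary outcome distributions. This covers the $K$-MAX problem, in which an auctioneer invites $K$ bidders and earns the highest bid. It also covers expected utility maximization (EUM), such as risk-averse routing. In exchange, they assume that the arms are mutually independent.

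Independence is doubtful in both applications. Bids move together with the unrecorded quality of the item, and link delays move together with the state of the network. Even one hidden bit defeats any method that works with marginals. Let $Z$ be Bernoulli with mean $0.6$, and consider $2$-MAX with $X_1=X_2=Z$ and $X_3=1-Z$. Under the product of the marginals, $\{1,2\}$ is the unique best pair. Its true reward is $0.6$, while $\{1,3\}$ earns $1$. At the other extreme, under unrestricted dependence, nonlinear rewards can force the player to treat all super arms separately [8]. The question is what a given amount of dependence costs.

In this paper we measure dependence by *rank*, the least number $q$ of product distributions whose linear span contains the outcome distribution. Rank one is independence, and a hidden state with $q$ values gives rank at most $q$. We show that each unit of rank costs one factor of $\sqrt m$, until the regret reaches that of treating all super arms separately.

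There are two obstacles. First, two models with $q$ states can agree on every set of $2q-2$ arms and still differ. Methods based on low-order marginals therefore explore about $m^{2q-1}$ tuples of arms. We show that the error of a candidate model on any super arm splits into terms indexed by tuples of only $q$ arms. Each term is a bilinear form of rank at most $q$, so it can be controlled by playing a few super arms that contain the tuple.

Second, the outcome distributions are arbitrary. For independent arms it is enough to estimate one-dimensional distribution functions, but we need joint distributions. Monotone functions of several variables are too rich a class for empirical averages to converge uniformly at rate $N^{-1/2}$. We prove a multiscale inequality for measures of low rank that recovers this rate.

Our contributions are:

- **(a)** An algorithm with $\tilde O(\sqrt T)$ and $O(\log T)$ regret for general monotone rewards and arbitrary distributions of rank $q$.
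- **(b)** A lower bound that matches its dependence on $m$ and $T$, up to logarithmic factors, for every $q\le K$.
- **(c)** A construction from Chebyshev curves that hides a dependence among $d$ arms using $O(d^{3/2})$ hidden states, where the earlier construction used $O(d^2)$.

These results are statistical, and we do not claim that the algorithm runs in polynomial time. We also do not determine the best power of $K$. For $q=1$, SDCB has a better one.

**Related Work.** The framework of [6] was extended to adaptive policies by Agarwal et al. [1]. Recent papers sharpen the regret [14, 23] or go beyond monotonicity [13]. To our knowledge, this line of work keeps the independence assumption. Gopalan et al. [12] allow general rewards and dependent arms within a known finite family of models. Chen, Han and Wang [8] prove that adversarial bandits with a non-polynomial link function have regret $\Theta_K(\sqrt{m^KT})$. Our lower bounds use their idea of planting a tuple of arms.

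The closest results concern reward-mixing MDPs, in which a hidden context with $q$ values governs the rewards of $m$ state-action pairs. For finitely supported rewards and horizon $K$, Kwon et al. [18] find an $\epsilon$-optimal policy from about $m^{\min\{2q-1,K\}}/\epsilon^2$ episodes, up to factors depending on $K$, $q$ and the support size. They prove a lower bound of $m^{\Omega(\sqrt q)}/\epsilon^2$. For two contexts, the exponent $2$ was obtained earlier, with a polynomial dependence on $1/\epsilon$ [17]. Those papers handle adaptive policies and unknown transitions, which we do not. For subset selection, we improve both general exponents, allow arbitrary supports, and bound the regret.

Learning mixtures of product distributions from full observations is studied in [5, 10]. Chen and Moitra [5] show that such mixtures are determined by low-order moments, and they give the $O(d^2)$ construction mentioned above.

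We use several standard tools: phased elimination [3], barycentric spanners [4], Yatracos tests [21], and a volume argument of the kind behind eluder dimension and Bellman rank [15, 19]. Our multiscale inequality is in the spirit of Young's estimate for Stieltjes integrals [22].

## 2 Setup and Notation

**Problem Formulation.** An instance consists of arms $[m]=\{1,\dots,m\}$, a family $\mathcal F$ of super arms of size at most $K\le m$, a distribution $D$ on $[0,1]^m$, and a Borel reward function $R(x,S)$ that depends on $x$ only through $x_S=(x_i)_{i\in S}$. The player knows $\mathcal F$, $R$ and the horizon $T$. In round $t$ she chooses $S_t\in\mathcal F$, and a fresh vector $X^{(t)}\sim D$ is drawn. She observes $X^{(t)}_{S_t}$ and earns $R(X^{(t)},S_t)$.

Let $r_D(S)=\mathbb E_{X\sim D}[R(X,S)]$, and let $S^*$ maximize $r_D$ over $\mathcal F$. The gap of $S$ is $\Delta_S=r_D(S^*)-r_D(S)$, and $\Delta_{\min}$ is the smallest positive gap. The regret is $\mathbb E\sum_{t\le T}\Delta_{S_t}$.

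**Assumptions.** Let $\mathcal D_q$ be the set of probability distributions of the form
$$
D=\sum_{z=1}^q w_zD^z,\qquad D^z=D^z_1\times\cdots\times D^z_m, \tag{1}
$$
where each $D_i^z$ is a probability distribution on $[0,1]$ and the weights $w_z$ are real.

**Assumption 1** (Bounded rank). $D\in\mathcal D_q$, and the player knows $q$.

**Assumption 2** (Bounded reward). $0\le R(x,S)\le M$ for all $x$ and $S$.

**Assumption 3** (Monotone reward). $R(x,S)$ is nondecreasing in each $x_i$.

With $q=1$ these are the assumptions of [6]. When the weights are nonnegative we call (1) a *hidden-state model*. The state is never revealed.

Negative weights describe selection effects. Suppose that values are independent, but an auction takes place only if some bidder's value exceeds a threshold. The resulting distribution is proportional to a product measure minus its restriction to a box, so its rank is at most two.

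**Step Functions.** Write $\nu(g)=\int g\,d\nu$, and let $\mathbb S=\{2,4,8,\dots\}$. An *$s$-grid* on $A\subseteq[m]$ partitions each coordinate in $A$ into at most $s$ intervals, where single points count as intervals. Let $\mathcal G_s(A)$ be the set of functions $[0,1]^A\to[-1,1]$ that are constant on the cells of some $s$-grid. For a signed measure $\nu$, define
$$
\|\nu\|_{A,s}=\sup_{g\in\mathcal G_s(A)}|\nu(g)|.
$$

## 3 Low-Rank Elimination Algorithm

We assume $q\le K$. For larger $q$, a minimax MAB algorithm run on the super arms has regret $O(M\sqrt{m^KT})$ under any dependence [2].

The algorithm keeps a set $\mathcal C$ of plausible distributions and a set $\mathcal A$ of active super arms. Its parameters are
$$
n_K=\sum_{j=1}^q\binom Kj,\qquad \beta=3072\,qK\ln(22KT),\qquad \Lambda=320\,q^42^qK .
$$
Let $\mathcal Y_s(S)$ be the class of sets
$$
\Big\{x:\ \sum_{z=1}^{2q}\prod_{i\in S}g_{i,z}(x_i)>0\Big\},
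$$
where the real functions $g_{i,z}$ are constant on the intervals of a common $s$-grid on $S$. Suppose $S$ is played for a *batch* of $N$ rounds, and let $\hat D$ be the empirical distribution of that batch. A distribution $P$ *passes* the batch if
$$
|P(Y)-\hat D(Y)|\le\tfrac14\sqrt{\beta s/N}\qquad\text{for all } s\in\mathbb S,\ Y\in\mathcal Y_s(S). \tag{2}
$$

> **Algorithm 1** LRE (low-rank elimination)
>
> 1. Set $\mathcal C\leftarrow\mathcal D_q$ and $\mathcal A\leftarrow\mathcal F$.
> 2. For each phase $\ell=1,\dots,\lceil\log_2T\rceil$, set $\epsilon\leftarrow2^{-\ell}$ and $\eta\leftarrow\epsilon/(\Lambda n_K)$, and do the following.
>    - While there are $S\in\mathcal A$ and $P,P'\in\mathcal C$ with $r_P(S)-r_{P'}(S)>\epsilon M$:
>      - fix such $S,P,P'$, and then draw $U$ uniformly from $\{1,\dots,n_K\}$;
>      - play $S$ for a batch of $N=\lceil\beta/(U\eta)^2\rceil$ rounds;
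>      - remove from $\mathcal C$ every distribution that does not pass this batch.
>    - Pick any $P\in\mathcal C$. Remove from $\mathcal A$ every $S$ with $r_P(S)<\max_{S'\in\mathcal A}r_P(S')-2\epsilon M$.
> 3. Play any $S\in\mathcal A$ in the remaining rounds.

The algorithm halts after round $T$, and it plays arbitrarily if $\mathcal C$ becomes empty. It never tries to recover the components in (1), which may not be identifiable. It plays a super arm only while the plausible distributions disagree about its reward.

**Regret Bounds.**

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1–3, with $q\le K$ and $T\ge2$, the regret of LRE is at most*
$$
C\,\frac{M^2K^3(mK)^q}{\Delta_{\min}}\,\ln^2\!\Big(\frac{2KM}{\Delta_{\min}}\Big)\ln(2KT),
$$
*and it is also at most*
$$
C\,MK^{3/2}\sqrt{(mK)^q\,T\,\ln^3(2KT)} .
$$

*Proof Sketch.* Let $P\in\mathcal D_q$. We first show that
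$$
|r_P(S)-r_D(S)|\le16q^2KM\sum_{s\in\mathbb S}\frac{\|P-D\|_{S,s}}{s}. \tag{3}
$$
The statistical error at scale $s$ grows only like $\sqrt s$, so the series remains of order $N^{-1/2}$.

Next we split $\|P-D\|_{S,s}$ into terms indexed by tuples $B\subseteq S$ with $|B|\le q$. In a tuple of size $q$, the $z$-th arm is used to cancel the $z$-th component of $P$. What remains depends on the rest of $S$ only through $q$ numbers, and those numbers do not involve $P$. A volume argument then shows that each tuple can cause a large error only polylogarithmically many times in a phase. The random batch length handles errors that are spread over an unknown number of tuples. Appendix A gives the full proof. ∎

**Rewards That Are Not Monotone.** The proof uses monotonicity only in (3). Suppose all outcomes lie in a known set of at most $s_0\in\mathbb S$ values, and restrict $\mathcal C$ to distributions on these values. Then $|r_P(S)-r_D(S)|\le M\|P-D\|_{S,s_0}$ for every bounded reward. Hence Theorem 1 holds without Assumption 3, with $s_0M$ in place of $M$.

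## 4 Lower Bounds

The $K$-MAX problem has $\mathcal F=\{S:|S|\le K\}$ and $R(x,S)=\max_{i\in S}x_i$, with reward $0$ for the empty set. This problem already shows that the power of $m$ in Theorem 1 is optimal.

**Theorem 2.** *Let $1\le d\le K$, $m\ge4K$ and $T\ge C_dm^d$, where $C_d$ depends only on $d$. For every algorithm for $K$-MAX, there is a distribution in $\mathcal D_d$, supported on $\{0,1\}^m$, on which the regret is at least*
$$
\frac1{16}\sqrt{\Big(\frac{m}{4K^2}\Big)^dT}.
$$

Taking $d=\min\{q,K\}$ gives our main conclusion.

**Corollary 1.** *Fix $q$ and $K$, and let $d=\min\{q,K\}$. For $m\ge4K$ and $T\ge C_dm^d$, the minimax regret under Assumptions 1–3 is $\tilde\Theta(M\sqrt{m^dT})$.*

The hard distributions contain $d$ dependent arms of which any $d-1$ are independent. Their representation with $d$ components uses negative weights. Hiding such a dependence with nonnegative weights is harder.

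**Theorem 3.** *For $d\ge2$, the distribution in Theorem 2 can be taken to be a hidden-state model with at most $d(\lceil\sqrt{2d}\,\rceil+2)+1$ states. For $d=2$, two states suffice.*

Thus, for fixed $K\ge2$, one hidden bit raises the minimax regret from $\tilde\Theta(\sqrt{mT})$ to $\tilde\Theta(m\sqrt T)$. With $q\le K$ hidden states, the exponent of $m$ under the square root is at least $\Omega(q^{2/3})$ and at most $q$. We have not closed this gap for nonnegative weights when $q\ge3$. Both theorems are proved in Appendix B.

## 5 Applications

**The $K$-MAX Problem.** The maximum satisfies Assumptions 2 and 3 with $M=1$. So an auctioneer whose bidders respond to $q$ unobserved market conditions can compete with the best set of $K$ bidders, with regret $\tilde O_K(\sqrt{m^qT})$. The value distributions in each condition may be arbitrary. The second-highest value is also monotone, so the same bound holds for second-price revenue.

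**Expected Utility Maximization.** Theorem 1 applies to $R(x,S)=u(\sum_{i\in S}x_i)$ for every nondecreasing $u$ with values in $[0,M]$ and every family $\mathcal F$. The utility may be discontinuous. After replacing each delay $x_i$ by $1-x_i$, this includes the probability that a route meets a deadline. On binary outcomes the concave utility $u(y)=\min\{y,1\}$ gives $K$-MAX, so the lower bounds hold for EUM as well.

**Learning Mixtures.** Two of our lemmas are useful outside bandits. Lemmas 3 and 4 estimate the expectations of all monotone functions $[0,1]^K\to[0,1]$ simultaneously from $N$ samples of a rank-$q$ distribution. With high probability the error is $O(q^{5/2}K^{3/2}\sqrt{\ln(2KN)/N})$.

Lemmas 7 and 8, with $p=1/2$, show that a slightly biased parity of $d$ out of $m$ bits is a mixture of $O(d^{3/2})$ product distributions, with a bias depending only on $d$. By Parseval's identity, a statistical query of tolerance $\tau$ distinguishes at most $\tau^{-2}$ of these $\binom md$ distributions from the uniform one. Taking $\tau=m^{-d/4}$ raises the statistical query lower bound of [5] for a fixed number $q$ of components from $m^{\Omega(\sqrt q)}$ to $m^{\Omega(q^{2/3})}$.

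## References

[1] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[3] P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.

[4] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

[5] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*, 2019.

[6] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *NIPS*, 2016.

[7] W. Chen, Y. Wang, Y. Yuan, and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *Journal of Machine Learning Research*, 17, 2016.

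[8] X. Chen, Y. Han, and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. In *ICML*, 2021.

[9] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[10] J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37, 2008.

[11] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[12] A. Gopalan, S. Mannor, and Y. Mansour. Thompson sampling for complex online problems. In *ICML*, 2014.

[13] T. Harada, Y. Kawase, and H. Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

[14] T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

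[15] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *ICML*, 2017.

[16] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*, 2015.

[17] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Reinforcement learning in reward-mixing MDPs. In *NeurIPS*, 2021.

[18] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Reward-mixing MDPs with few latent contexts are learnable. In *ICML*, 2023.

[19] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

[20] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

[21] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

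[22] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

[23] Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

# Appendix

## A Missing Proofs from Section 3

Section A.1 records two facts about matrices, and Section A.2 analyzes the test (2). Sections A.3 and A.4 prove the two structural lemmas. Section A.5 combines them.

### A.1 Matrices of Low Rank

Every finite set of vectors contains a *barycentric spanner* [4]. This is a basis of its span in which every vector of the set has coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum absolute determinant has this property.

**Lemma 1.** *Let $G$ be a bounded real matrix of rank at most $n$, with finitely many rows and any set of columns. Then*
$$
\sum_x\sup_y|G_{xy}|\le n\,\sup_y\sum_x|G_{xy}| .
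$$

*Proof.* Choose any column $y(x)$ for each row $x$. Let $y_1,\dots,y_\rho$, with $\rho\le n$, be a barycentric spanner of the chosen columns. Then $|G_{x,y(x)}|\le\sum_k|G_{x,y_k}|$. Sum over $x$ and take the supremum over the choices. ∎

**Lemma 2.** *Let $G$ be an $n\times n$ matrix of rank at most $q$ whose entries have absolute value at most $H$, where $H\ge1$. Suppose $|G_{tj}|\le1$ for $j<t$, and $|G_{tt}|\ge2q$ for all $t$. Then $n\le q\log_2(qH)$.*

*Proof.* Let $\rho$ be the rank. A barycentric spanner of the rows gives $G_{tj}=\langle a_t,b_j\rangle$, with $a_t\in[-1,1]^\rho$ and $b_j\in[-H,H]^\rho$. Let $v_t$ be the largest absolute determinant of $\rho$ vectors chosen from the standard basis and $b_1,\dots,b_t$. Then $v_0=1$, and Hadamard's inequality gives $v_n\le(qH)^q$.

Take a basis attaining $v_{t-1}$. Each of its vectors has inner product at most $1$ with $a_t$ in absolute value, whereas $|\langle a_t,b_t\rangle|\ge2q$. So some coefficient of $b_t$ in this basis has absolute value at least $2$. Replacing the corresponding vector by $b_t$ gives $v_t\ge2v_{t-1}$. Hence $2^n\le(qH)^q$. ∎

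### A.2 The Test

We use two published results.

- *The Vapnik–Chervonenkis inequality* [9, Theorem 12.5]. Suppose a class of sets picks out at most $\Gamma$ subsets of any $N$ points. Then the probability that the empirical measure of $N$ independent samples errs by more than $\gamma$ on some set of the class is at most $8\Gamma e^{-N\gamma^2/32}$.
- *Warren's bound* [20], in the form given in [11]. A list of $N\ge v$ real polynomials of degree at most $K$ in $v$ variables has at most $(8eKN/v)^v$ sign vectors in $\{-,0,+\}^N$. Consequently it has at most $(22KN)^v$ sign vectors for every $N\ge1$.

**Lemma 3.** *Consider a batch of $N\le T$ plays of $S$.*

*(i) Given the past, $D$ passes with probability at least $1-T^{-2}$.*

*(ii) If $D$ and $P\in\mathcal D_q$ both pass, then $\|P-D\|_{S,s}\le\sqrt{\beta s/N}$ for all $s\in\mathbb S$.*

*Proof.* (i) The $s$-grids assign $N$ given points to cells in at most $(N+1)^{Ks}$ ways. Given the assignment, membership in a set of $\mathcal Y_s(S)$ is decided by the signs of $N$ polynomials of degree at most $K$ in at most $2qKs$ variables. So we may take $\Gamma=(22KT)^{3qKs}$. The probability that (2) fails at scale $s$ is at most
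$$
8\Gamma e^{-\beta s/512}=8(22KT)^{-3qKs}.
$$
The sum over $s\in\mathbb S$ is at most $T^{-2}$.

(ii) Put $\nu=P-D$ and fix an $s$-grid on $S$. By (1), the union $Y$ of the cells with positive $\nu$-measure belongs to $\mathcal Y_s(S)$. Since $\nu$ has total mass zero,
$$
\sum_{\text{cells }c}|\nu(c)|=2\nu(Y)\le\sqrt{\beta s/N}.\qquad∎
$$

### A.3 From Step Functions to Monotone Functions

**Lemma 4.** *Let $\nu=\sum_{z=1}^nc_zP^z$ have total mass zero, where the $P^z$ are product distributions on $[0,1]^S$ and $|S|\le K$. For every nondecreasing Borel function $f:[0,1]^S\to[0,1]$,*
$$
|\nu(f)|\le4n^2K\sum_{s\in\mathbb S}\frac{\|\nu\|_{S,s}}s .
$$

Taking $n=2q$ gives (3).

*Proof.* Write $\|\nu\|_s$ for $\|\nu\|_{S,s}$.

*Step 1: finite supports.* Replace each factor $P_i^z$ by a finitely supported distribution that differs from it by at most $\gamma$ on every interval. Change one factor at a time. A nondecreasing function $[0,1]\to[0,1]$ is an average of indicators of intervals, so $P^z(f)$ changes by at most $K\gamma$. For $g\in\mathcal G_s(S)$, the value $P^z(g)$ changes by at most $Ks\gamma$. All the norms stay below $\sum_z|c_z|$. By dominated convergence, both sides of the inequality converge to their original values as $\gamma\to0$. We may therefore assume that coordinate $i$ takes values in a finite set $V_i$.

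*Step 2: partitions.* Fix $i\in S$ and $s\in\{1,2,4,\dots\}$. For $I\subseteq V_i$, put
$$
\psi_s(I)=\sup_{h\in\mathcal G_{2s}(S\setminus\{i\})}|\nu(\mathbf 1_I(x_i)\,h)|,\qquad \theta_s=\frac{n\|\nu\|_{2s}}s .
$$
Scan $V_i$ in increasing order, and close the current block as soon as its value of $\psi_s$ exceeds $\theta_s$. Any remaining points form a last block.

Suppose that $s$ blocks $I_1,\dots,I_s$ get closed. The matrix with entries $\nu(\mathbf 1_{I_l}h)$ has rank at most $n$. Lemma 1 gives
$$
s\theta_s<\sum_l\psi_s(I_l)\le n\sup_h\sum_l|\nu(\mathbf 1_{I_l}h)|\le n\|\nu\|_{2s},
$$
because a function $\sum_l\pm\mathbf 1_{I_l}$ has at most $s+1\le2s$ pieces. This is a contradiction. So there are at most $s$ blocks, and
$$
\psi_s(I)\le\theta_s\quad\text{for every proper initial segment $I$ of a block.} \tag{4}
$$
Let $\pi_{i,s}$ send each point to the largest point of its block. Fix $s^*\in\mathbb S$ with $s^*\ge\max_i|V_i|$. At level $s^*$ use singleton blocks instead. Then (4) still holds, and $\pi_{i,s^*}$ is the identity.

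*Step 3: rounding one coordinate.* Fix $s<s^*$ and $s'\in\{s,2s\}$. Suppose each argument $j\ne i$ of $f$ is rounded by $\pi_{j,s}$ or $\pi_{j,2s}$. The blocks of these coordinates form a $2s$-grid. On each cell $y$ of this grid, the rounded function is a nondecreasing function $f_y(x_i)$.

We can write $f_y\circ\pi_{i,s'}-f_y=\sum_I\lambda_{y,I}\mathbf 1_I$. Here $I$ ranges over the nonempty proper initial segments of blocks at level $s'$, and $\lambda_{y,I}$ is the increase of $f_y$ from the last point of $I$ to the next point. Thus $\lambda_{y,I}\ge0$ and $\sum_I\lambda_{y,I}\le1$. Rounding coordinate $i$ by $\pi_{i,s'}$ therefore changes the integral by at most
$$
\sum_y\max_I|\nu(I\times y)|\le n\max_I\sum_y|\nu(I\times y)|\le n\max_I\psi_{s'}(I)\le n\theta_{s'},
$$
where we used Lemma 1 and (4).

*Step 4: summing over scales.* Let $f_s$ be $f$ with every argument rounded at level $s$. Move from $f_s$ to $f_{2s}$ one coordinate at a time. Two applications of Step 3 for each coordinate give
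$$
|\nu(f_{2s})-\nu(f_s)|\le Kn(\theta_s+\theta_{2s}).
$$
The function $f_1$ is constant, so $\nu(f_1)=0$. Also $\nu(f_{s^*})=\nu(f)$. Hence $|\nu(f)|\le2Kn(\theta_1+\theta_2+\theta_4+\cdots)$, which is the claim. ∎

### A.4 Splitting the Error over Tuples

Fix a representation (1), with exactly $q$ terms, for every member of $\mathcal D_q$. Let $P\in\mathcal D_q$ have components $P^1,\dots,P^q$. Let $E_i^z$ be the operator that integrates out coordinate $i$ against $P_i^z$, and put $E_A^z=\prod_{i\in A}E_i^z$. Operators acting on different coordinates commute.

For $B=\{b_1<\dots<b_j\}$ with $j\le q$, define
$$
\Pi_B^P=\prod_{z=1}^j(\mathrm{Id}-E^z_{b_z}).
$$
For $B\subseteq S$ with $1\le|B|\le q$, define
$$
e_{B,s}(P,S)=\sup_{g,h}\big|(P-D)\big((\Pi^P_Bg)\,h\big)\big| .
$$
Here $g$ ranges over $\mathcal G_s(B)$. If $|B|=q$, then $h$ ranges over $\mathcal G_s(S\setminus B)$. If $|B|<q$, we take $h=1$. In both cases
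$$
2^{-q}(\Pi_B^Pg)\,h\in\mathcal G_s(S). \tag{5}
$$

**Lemma 5.** *(i) If $|B|=q$, then for all bounded functions $g$ of $x_B$ and $h$ of the other coordinates,*
$$
(P-D)\big((\Pi_B^Pg)\,h\big)=-\sum_{z=1}^qw_z\,D^z(\Pi_B^Pg)\,D^z(h).
$$
*(ii) For every $S$ and $s$,*
$$
\|P-D\|_{S,s}\le q\sum_{B\subseteq S,\ 1\le|B|\le q}e_{B,s}(P,S).
$$

*Proof.* (i) Under $P^z$, integrate coordinate $b_z$ first. The factor $\mathrm{Id}-E_{b_z}^z$ makes the integral zero. So every component of $P$ contributes zero. Under each $D^z$, the integral factors by independence.

(ii) For every set $A$ of coordinates and every $z$, telescoping gives
$$
\mathrm{Id}=E^z_A+\sum_{b\in A}E^z_{\{i\in A:\,i<b\}}(\mathrm{Id}-E_b^z).
$$
Apply this with $z=1$ and $A=S$. In the summand indexed by $b_1$, apply it again with $z=2$ and $A=\{i\in S:i>b_1\}$. Continue through $z=q$. The result is
$$
\mathrm{Id}=\sum_{B\subseteq S,\ |B|\le q}\Pi_B^P\,L_B .
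$$
Each $L_B$ integrates out some coordinates of $S\setminus B$ against probability distributions. If $|B|<q$, it integrates out all of them.

Let $f\in\mathcal G_s(S)$ and $f_B=L_Bf$, which is again in $\mathcal G_s(S)$. The term with $B=\emptyset$ is constant, so its integral against $P-D$ is zero. If $1\le|B|<q$, then $f_B\in\mathcal G_s(B)$, and the term contributes at most $e_{B,s}(P,S)$.

If $|B|=q$, write $f_B=\sum_x\mathbf 1_x\,h_x$. Here $x$ ranges over the cells of an $s$-grid on $B$, and $h_x\in\mathcal G_s(S\setminus B)$. By (i), the matrix $G_{x,h}=(P-D)((\Pi_B^P\mathbf 1_x)h)$, with columns $h\in\mathcal G_s(S\setminus B)$, has rank at most $q$. Lemma 1 bounds the contribution of this term by
$$
\sum_x|G_{x,h_x}|\le q\sup_h\sum_x|G_{x,h}|\le q\,e_{B,s}(P,S).
$$
The last step takes $g=\sum_x\pm\mathbf 1_x$. ∎

### A.5 Finishing the Proof of Theorem 1

Rescale so that $M=1$, and put $n_m=\sum_{j=1}^q\binom mj$. Call a batch *good* if $D\in\mathcal C$ when it starts. This event is determined before $U$ is drawn.

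**Lemma 6.** *In a phase with parameter $\eta$, the expected number of good batches is at most*
$$
J=2q\,n_m\log_2^2(2q/\eta).
$$

*Proof.* Index the good batches of the phase by $j$. Let $S_j$ and $U_j$ be the super arm and the random integer of batch $j$. One of the two distributions that triggered this batch, say $P_j$, satisfies
$$
|r_{P_j}(S_j)-r_D(S_j)|>\epsilon/2. \tag{6}
$$
We choose $P_j$ before $U_j$ is drawn. For $s\in\mathbb S$ and $B\subseteq S_j$ with $1\le|B|\le q$, put
$$
\xi^j_{B,s}=\frac{e_{B,s}(P_j,S_j)}{2^{q+1}q\,\eta\sqrt s}.
$$
Say that batch $j$ *charges* $(B,s)$ if $U_j<\xi^j_{B,s}$.

*(a) There are at most $J$ charges in total.* Fix $(B,s)$ and consider the good batches that charge it. For each such batch $j$, choose $g_j$ and $h_j$ in the definition of $e_{B,s}(P_j,S_j)$ that witness the strict inequality. Form the matrix
$$
G_{tj}=\frac{(P_t-D)\big((\Pi_B^{P_t}g_t)\,h_j\big)}{2^q\,U_j\,\eta\sqrt s},
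$$
indexed by these batches in order. It has the following properties.

- Its rank is at most $q$. For $|B|=q$ this is Lemma 5(i). For $|B|<q$ every $h_j$ equals $1$, so the rank is at most one.
- Its diagonal entries exceed $2q$ in absolute value, by the choice of $g_j$ and $h_j$.
- If $j<t$, both $D$ and $P_t$ passed batch $j$. Lemma 3(ii) gives $\|P_t-D\|_{S_j,s}\le U_j\eta\sqrt s$. So $|G_{tj}|\le1$ by (5).
- Since $P_t$ and $D$ are probability distributions, (5) bounds every entry by $2/(\eta\sqrt s)\le2/\eta$ in absolute value.

By Lemma 2, the pair $(B,s)$ is charged at most $q\log_2(2q/\eta)$ times. The second and fourth properties show that it can be charged only if $s<\eta^{-2}$. This leaves at most $2\log_2(1/\eta)$ scales. There are at most $n_m$ tuples, which proves (a).

*(b) Each good batch makes at least one charge in conditional expectation.* Suppose that $\sum_B\xi_{B,s}^j\le2n_K$ for every $s$. We have $\sum_{s\in\mathbb S}s^{-1/2}<5/2$. Then (3) and Lemma 5(ii) give
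$$
|r_{P_j}(S_j)-r_D(S_j)|\le16q^3K\cdot2^{q+1}q\,\eta\cdot2n_K\cdot\frac52=\frac\epsilon2,
$$
contrary to (6). So some $s$ has $\sum_B\xi^j_{B,s}>2n_K$. The sum has at most $n_K$ terms, and therefore $\sum_B(\xi^j_{B,s}-1)_+>n_K$.

For any $\xi\ge0$, we have $\Pr[U_j<\xi]\ge\min\{1,(\xi-1)_+/n_K\}$. Summing over $B$ proves (b). Together, (a) and (b) prove the lemma. ∎

*Proof of Theorem 1.* We first bound the length of each phase. Given the past, the expected length of a batch in phase $\ell$ is at most
$$
1+\frac{\beta}{n_K\eta^2}\sum_{u\ge1}\frac1{u^2}\le2\beta\Lambda^2n_K4^\ell .
$$
Since $q\le K\le m$, we have $n_m\le qm^q/q!$ and $n_K\le qK^q/q!$. Also $\log_2(2q/\eta)=O(q(\ell+\ln2K))$. Multiply the batch length by the bound in Lemma 6. The factors that depend only on $q$ combine to $O(q^{14}4^q/(q!)^2)=O(1)$. So the expected number of rounds in good batches of phase $\ell$ is at most
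$$
W(\ell+\ln2K)^24^\ell,\qquad\text{where } W=C_1K^3(mK)^q\ln(2KT) \tag{7}
$$
and $C_1$ is an absolute constant.

Next we bound the gaps. Suppose $D\in\mathcal C$ at the end of a phase. Then $|r_P(S)-r_D(S)|\le\epsilon$ for every active $S$ and every $P\in\mathcal C$. By induction, $S^*$ remains active, and every surviving super arm has gap at most $4\epsilon$. Hence each good batch of phase $\ell$ has gap at most $8\cdot2^{-\ell}$, and line 3 of the algorithm contributes regret at most $4$ if $D$ is still in $\mathcal C$. By Lemma 3(i), $D$ is ever removed with probability at most $1/T$. That event contributes regret at most $1$.

By (7), the good batches of phases $1,\dots,\ell_0$ contribute regret at most
$$
16\,W(\ell_0+\ln2K)^2\,2^{\ell_0}. \tag{8}
$$
For the first bound, take $\ell_0=\lfloor\log_2(8/\Delta_{\min})\rfloor$. Good batches of later phases play only optimal super arms.

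For the second bound, let $W'=W(\lceil\log_2T\rceil+\ln2K)^2$. If $T<W'$, the regret is at most $T\le\sqrt{W'T}$. Otherwise take $\ell_0=\lfloor\log_2\sqrt{T/W'}\rfloor$. Then (8) is $O(\sqrt{W'T})$. Good batches of later phases contribute at most $4T2^{-\ell_0}=O(\sqrt{W'T})$. Restoring $M$ gives both statements. ∎

## B Missing Proofs from Section 4

### B.1 Planting a Dependent Tuple

A *$(d,q)$-design* consists of real weights $w_1,\dots,w_q$ summing to $1$ and vectors $v^1,\dots,v^q\in\mathbb R^d$ such that
$$
\sum_zw_z\prod_{i\in A}v_i^z=0\quad(\emptyset\ne A\subsetneq[d]),\qquad \kappa:=\sum_zw_z\prod_{i=1}^dv_i^z\ne0 .
$$
By scaling, we may assume that $|v_i^z|\le1$.

Let $0<p\le1/2$, let $\mu$ be the Bernoulli distribution with mean $p$, and let $D_0=\mu^m$. For $|B|=d$ and $0<\delta\le p^d/2$, define on $\{0,1\}^m$
$$
D_B(x)=D_0(x)-\delta\prod_{i\in B}(1-2x_i)\prod_{i\notin B}\mu(x_i).
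$$
This is a probability distribution with $D_B\ge D_0/2$. Its marginal on $S$ equals that of $D_0$ unless $B\subseteq S$.

**Lemma 7.** *Given a $(d,q)$-design and $\delta\le\min\{|\kappa|,1/2\}\,p^d$, the distribution $D_B$ has a representation (1) with the weights of the design.*

*Proof.* Identify $B$ with $[d]$. Choose $\tau_i\in[-p,p]$ with $\kappa\prod_i\tau_i=-\delta$. For $i\in B$, let
$$
D_i^z(x_i)=\mu(x_i)+\tau_iv_i^z(1-2x_i),
$$
which is a probability distribution on $\{0,1\}$. For $i\notin B$, let $D_i^z=\mu$. Expand the products in (1). By the definition of a design, only the terms indexed by $\emptyset$ and $B$ survive, and their sum is $D_B$. ∎

### B.2 Proof of Theorem 2

Take $w_z=(-1)^{z-1}\binom dz$ and $v_i^z=z/d$ for $z=1,\dots,d$. The $d$-th finite difference of $z^j$ vanishes for $j<d$ and equals $d!$ for $j=d$. So this is a $(d,d)$-design. Put
$$
p=\frac1{2K},\qquad \delta=\frac{p^d}4\sqrt{\frac{m^d}T}.
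$$
If $T\ge C_dm^d$ with $C_d$ large enough, Lemma 7 shows that every $D_B$ lies in $\mathcal D_d$.

Under $D_B$, a $K$-set containing $B$ has expected reward $1-(1-p)^K+\delta(1-p)^{K-d}$. A super arm not containing $B$ has expected reward at most $1-(1-p)^K$, so its gap is at least $\delta/2$.

Fix an algorithm, and let $N_B$ count the rounds with $B\subseteq S_t$. Each round covers at most $\binom Kd$ tuples. So some $B$ satisfies
$$
\mathbb E_{D_0}N_B\le T\binom Kd\Big/\binom md\le T(K/m)^d\le T/4 .
$$
A round with $B\not\subseteq S_t$ does not distinguish $D_0$ from $D_B$. For any other round, the Kullback–Leibler divergence is at most
$$
\sum_x\frac{(D_0(x)-D_B(x))^2}{D_B(x)}\le\frac{2\delta^2}{(p(1-p))^d}\le2\delta^2(4K)^d .
$$
By the chain rule, the divergence between the two laws of the whole history is at most $2T\delta^2(4K^2/m)^d=1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Hence $\mathbb E_{D_B}N_B\le T/2$. The regret under $D_B$ is therefore at least $\delta T/4$, which is the stated bound. ∎

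### B.3 Proof of Theorem 3

For $d=2$, the vectors $\pm(1,1)$ with weights $1/2$ form a design. For general $d$ we use the next lemma. In either case, Lemma 7 represents the distribution $D_B$ of Section B.2 as a hidden-state model, once $C_d$ is large enough.

**Lemma 8.** *Let $d\ge2$ and $k=\lceil\sqrt{2d}\,\rceil+1$. There is a $(d,q)$-design with nonnegative weights and $q\le d(k+1)+1$.*

*Proof.* We construct rational functions $u_1,\dots,u_d$ whose products span a small space in which only constants are bounded below. Convexity then supplies the weights.

*Step 1: a curve with many double points.* Let $\phi_n$ be the Chebyshev polynomial with $\phi_n(\cos\theta)=\cos n\theta$, and let $\Phi=(\phi_{k+1},\phi_k)$. For integers $x,y\ge1$ with $x+y\le k$, the map $\Phi$ takes the same value at the two points
$$
\cos\frac{\pi\,(x(k+1)\pm yk)}{k(k+1)} .
$$
All these points are distinct. To see this, note that the integers $x(k+1)\pm yk$ have absolute value less than $k(k+1)$. If two of them are equal, reduction modulo $k$ gives $x=x'$, and then $y$ and the sign agree too. If two are opposite, it gives $x+x'=k$. Then $\pm y\pm y'=-(k+1)$, which is impossible because $y+y'\le k$.

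There are $k(k-1)/2\ge d$ pairs. Choose $d$ of them and call them $(a_j,b_j)$. The functions
$$
\omega_j(t)=\frac1{a_j-t}-\frac1{b_j-t}\qquad(j=1,\dots,d)
$$
have disjoint poles, so they are linearly independent. Their Wronskian is therefore a nonzero rational function. Choose $t_0=\cos\theta_0$, with $\theta_0/\pi$ irrational, at which the Wronskian does not vanish.

*Step 2: the functions.* The polynomial $\phi_{k+1}-\phi_{k+1}(t_0)$ has $k+1$ simple real roots. By irrationality, none of them is an $a_j$ or a $b_j$. For distinct and sufficiently small real numbers $\epsilon_1,\dots,\epsilon_d$, the same is true of
$$
p_i=\phi_{k+1}-\phi_{k+1}(t_0)+\epsilon_i\big(\phi_k-\phi_k(t_0)\big).
$$

Every $p_i$ vanishes at $t_0$, and no two of them share another root. Indeed, a common root $t$ satisfies $\Phi(t)=\Phi(t_0)$. So $t=\cos\theta$, with $k\theta\equiv\pm k\theta_0$ and $(k+1)\theta\equiv\pm(k+1)\theta_0$ modulo $2\pi$. Equal signs give $t=t_0$. Opposite signs give $2k(k+1)\theta_0\equiv0$, contrary to irrationality.

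Let $u_i=1/p_i$, and let $V$ be the span of the products $\prod_{i\in A}u_i$ over all $A\subseteq[d]$. Multiplication by $\prod_ip_i$ embeds $V$ in the polynomials of degree at most $d(k+1)$. Hence $\dim V\le d(k+1)+1$. Let $\Omega$ be the real line with the roots of the $p_i$ removed.

*Step 3: every $F\in V$ that is bounded below on $\Omega$ is constant.* Apart from $t_0$, every pole of $F$ is real and simple. Such a pole would make $F$ unbounded below. So the only possible pole is $t_0$, with order at most $d$. Since $F$ is bounded at infinity,
$$
F(t)=c_0+\sum_{l=1}^dc_l(t-t_0)^{-l}.
$$
Each $u_i$ is a function of $\Phi$, so $F(a_j)=F(b_j)$. This says that
$$
\sum_{l=1}^d c_l\,\frac{\omega_j^{(l-1)}(t_0)}{(l-1)!}=0\qquad(j=1,\dots,d).
$$
The Wronskian is nonzero at $t_0$, so $c_1=\dots=c_d=0$.

*Step 4: the weights.* Let $\mathcal H$ be the affine space of linear functionals $\lambda$ on $V$ with $\lambda(1)=1$. It contains the evaluation at each point of $\Omega$. By Step 3, these evaluations lie in no closed half-space of $\mathcal H$. Their convex hull is therefore all of $\mathcal H$.

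Let $\sigma(F)$ be the coefficient of $(t-t_0)^{-d}$ in the Laurent expansion of $F$ at $t_0$. This functional vanishes on $\prod_{i\in A}u_i$ for every $A\subsetneq[d]$, and it is nonzero for $A=[d]$. Fix $t_*\in\Omega$ and define $\lambda(F)=F(t_*)+\sigma(F)$, so that $\lambda\in\mathcal H$. By Carathéodory's theorem,
$$
\lambda(F)=\sum_{z=1}^qw_zF(t_z)\qquad(F\in V)
$$
for some $q\le\dim V$, some points $t_z\in\Omega$, and nonnegative weights summing to $1$.

Put $v_i^z=u_i(t_z)-u_i(t_*)$. For every nonempty $A\subseteq[d]$,
$$
\sum_zw_z\prod_{i\in A}v_i^z=\lambda\Big(\prod_{i\in A}\big(u_i-u_i(t_*)\big)\Big)=\sigma\Big(\prod_{i\in A}u_i\Big).
$$
The right side is nonzero exactly when $A=[d]$. This proves the lemma and Theorem 3. ∎
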